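\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Arg}{Arg}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Sharp Synchronization Windows at Long Delays]{Sharp Synchronization Windows for Periodic Orbits in Networks with Strongly Delayed Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study identical oscillators with an exponentially stable limit cycle, coupled diffusively through one long delay $\tau$. Maia, Macau, Pereira and Yanchuk showed that, under a non-degeneracy condition, the synchronous orbit is stable on a one-sided interval of small couplings, which shrinks as $\tau\to\infty$. For every oscillator this condition fails at infinitely many delays. We remove it and determine the whole master stability region, with no bound on the coupling strength, for all sufficiently long delays with a given residue modulo the period. For a connected undirected network, the set of synchronizing couplings is either empty or has length asymptotic to an explicit constant times $\tau^{-1/k}$, where $k$ is the order of vanishing of an analytic function. The non-degenerate case is $k=1$, and every $k$ occurs. If the linearized coupling function is invertible and diagonalizable, we find the radius of the stability region up to an absolute factor, uniformly in the residue. For undirected networks, if $k=1$ except at finitely many residues where $k=2$, we obtain the sharp upper envelope of the synchronizing couplings, which is of order $\tau^{-1/2}$.
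\end{abstract}

\maketitle

\section{Introduction}

In laser arrays and other optoelectronic networks, a signal may need many oscillation periods to pass from one unit to another \cite{Soriano,YG}. A basic question is how strongly such units can be coupled before the delay destroys their synchrony.

The spectrum of a delay equation with fixed coefficients and a large delay is well understood, both at equilibria \cite{LWY} and at periodic orbits \cite{SWLY}. For networks this theory leads to rotationally symmetric master stability functions \cite{FYDS}. Its approximation results require the undelayed part of the equation to have no neutral mode. Diffusively coupled limit cycles always have one, and their stable couplings lie on a scale that vanishes as the delay grows. Our aim is to resolve that scale.

\medskip
\noindent{\bf Model and discussion of results:} The network is
\begin{equation}\label{eq:model}
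\dot x_j(t)=f(x_j(t))+\kappa\sum_{l=1}^n A_{jl}\,h\big(x_l(t-\tau)-x_j(t-\tau)\big),\qquad j=1,\dots,n,
\end{equation}
where $x_j\in\mathbb R^q$, $\kappa\in\mathbb R$, and $\dot x=f(x)$ has an exponentially stable orbit of period $T$.

The closest earlier result is due to Maia, Macau, Pereira and Yanchuk \cite[Theorem 5.1]{MMPY}. They assume a diagonalizable Laplacian, an invertible matrix $Dh(0)$, and a non-degeneracy condition. They show that the synchronous orbit is stable on an interval $(0,\kappa_c)$ or $(-\kappa_c,0)$, unstable on the opposite one, and that $\kappa_c\to0$ as $\tau\to\infty$. Their theorem gives no rate, and it does not say whether other couplings synchronize at the same delay.

We drop these three assumptions. To each residue of $\tau$ modulo $T$ we attach an \emph{order} $k\in\{1,2,\dots,\infty\}$. The non-degenerate case of \cite{MMPY} is $k=1$, and every oscillator has residues with $k\ge2$. The results are the following.
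\begin{itemize}
\item[(\textit{i})] For all long delays with a given residue, we give an exact formula for the stability region, and so decide stability for every network and every $\kappa$ (Theorem \ref{thm:region}). For a connected undirected network with Laplacian spectral radius $\rho_L$, the synchronizing couplings of a given sign, if there are any, form one interval of length
\[
\kappa_c\sim\frac1{\rho_L}\Big(\frac{\pi}{2k|a_k|\tau}\Big)^{1/k}.
\]
The coefficient $a_k$ is computed from the limit cycle and $Dh(0)$. For even $k$, either both signs synchronize or neither does (Theorem \ref{thm:window}).
\item[(\textit{ii})] Uniformly on compact sets of residues of finite order, we find the radius of the stability region up to an absolute factor (Theorem \ref{thm:size}). This covers all long delays when $Dh(0)$ is invertible and diagonalizable.
\item[(\textit{iii})] For connected undirected networks, as soon as one residue is non-degenerate, couplings of order $\tau^{-1/2}$ synchronize along a sequence of delays. If the degenerate residues are finite in number and of order two, we find the best constant (Theorem \ref{thm:envelope}).
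\end{itemize}
For example, an undirected network of Stuart--Landau oscillators with identity coupling has a two-sided window of order $\tau^{-1/2}$ at the delays excluded in \cite{MMPY}. At any other fixed residue its window is one-sided and of order $\tau^{-1}$.

For $k=1$ we do not regard the leading term in (\textit{i}) as new. It is what the delayed phase model \cite{Izh} predicts when combined with the classical delay margin of linear consensus \cite{OSM,Nish}. What we add in that case is the exclusion of all stronger couplings, uniformly over all networks. For $k\ge2$ the linearized phase model is neutral and does not decide stability. Higher-order phase reductions with delay are developed in \cite{BRW,dW}, where second-order terms decide stability when the first-order term vanishes. Those reductions expand in the coupling at a fixed delay. The thresholds found here for $k\ge2$ have $|\kappa|\tau\to\infty$.

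We start from the periodic eigenvalue problem of \cite{SWLY} and turn stability into the statement that a holomorphic function omits a value. Schottky's theorem then excludes couplings that are above the critical scale but not exponentially large in $\tau$, and a trace formula excludes the rest. Omitted-value theorems have been used before in simultaneous stabilization \cite{Blondel}, and regularized determinants in Nyquist criteria for periodic systems \cite{ZH}.

Section \ref{sec:ass} fixes the assumptions and Sec.~\ref{sec:main} states the results. Section \ref{sec:prelim} reduces the problem to a scalar equation, and Sec.~\ref{sec:proofs} contains the proofs. Sections \ref{sec:SL} and \ref{sec:net} treat Stuart--Landau oscillators and particular networks.

\section{Assumptions on the network model}\label{sec:ass}

The following two assumptions hold throughout the paper.

\begin{assumption}\label{ass:f}
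The vector field $f$ is $C^2$ and has a nonconstant $T$-periodic solution $s(t)$. With $J(t)=Df(s(t))$, the Floquet multiplier $1$ of $\dot\xi=J(t)\xi$ is algebraically simple, and all other multipliers have modulus less than one. The function $h$ is $C^1$ and $h(0)=0$.
\end{assumption}

\begin{assumption}\label{ass:L}
We have $n\ge2$ and $A_{jl}\ge0$. Zero is an algebraically simple eigenvalue of the Laplacian $L=\operatorname{diag}(\sum_lA_{jl})-A$.
\end{assumption}

No condition is placed on $H=Dh(0)$, and $L$ need not be diagonalizable. Its eigenvalues are $\mu_1=0,\mu_2,\dots,\mu_n$, and $\rho_L=\max_j|\mu_j|$. Gershgorin's theorem gives $\Re\mu_j>0$ for $j\ge2$. A connected undirected network satisfies Assumption \ref{ass:L} and has real spectrum.

We call the orbit $(s,\dots,s)$ of \eqref{eq:model} \emph{stable} if its multiplier $1$ is algebraically simple and all its other multipliers have modulus less than one. This is the usual criterion for local exponential orbital stability \cite[Ch.~10]{HL}.

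\begin{definition}[Window and stability region]
The \emph{synchronization window} $W(\tau)$ is the set of all $\kappa\in\mathbb R$ for which $(s,\dots,s)$ is stable. The \emph{stability region} $\Omega_\tau$ is the set of all $\sigma\in\mathbb C$ for which every Floquet exponent of
\begin{equation}\label{eq:mse}
\dot\xi(t)=J(t)\xi(t)+\sigma H\xi(t-\tau)
\end{equation}
has negative real part.
\end{definition}

As we recall in Sec.~\ref{sec:prelim},
\begin{equation}\label{eq:W}
W(\tau)=\{\kappa\in\mathbb R:\ -\kappa\mu_j\in\Omega_\tau\ \text{for } j=2,\dots,n\}.
\end{equation}

The residue $\eta\in\mathbb R/T\mathbb Z$ of $\tau$ will be called its \emph{phase}. Let $Z$ be the $T$-periodic solution of $\dot Z=-J^\top Z$ with $Z^\top\dot s=1$. For $T$-periodic functions $y$ put
\[
\mathcal Ly=\dot y-Jy,\qquad (By)(t)=Hy(t-\eta),\qquad \ell(y)=\frac1T\int_0^TZ^\top y\,dt .
\]
Starting from $y_0=\dot s$, define numbers $a_k=a_k(\eta)$ and $T$-periodic functions $y_k$ by
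\begin{equation}\label{eq:rec}
a_k=\ell(By_{k-1}),\qquad \mathcal Ly_k=By_{k-1}-\sum_{j=1}^ka_jy_{k-j},\qquad \ell(y_k)=0\qquad(k\ge1).
\end{equation}
The kernel of $\mathcal L$ is spanned by $\dot s$, its range is $\ker\ell$, and $\ell(\dot s)=1$. Hence each step is uniquely solvable, and by induction $a_k$ is real and continuous in $\eta$. Lemma \ref{lem:Lambda} shows that
\[
\Lambda(z)=\Lambda(z,\eta)=\sum_{k\ge1}a_k(\eta)z^k
\]
converges in a disc that does not depend on $\eta$.

\begin{definition}[Order of a phase]
The \emph{order} of $\eta$ is the least $k$ with $a_k(\eta)\neq0$. It is infinite if there is no such $k$.
\end{definition}

In the notation of \cite{MMPY}, $a_1=-\partial_2\mathcal H(0,0)/\partial_1\mathcal H(0,0)$. The non-degeneracy condition of that paper is therefore $a_1\ne0$.

\section{Main Results}\label{sec:main}

We begin with the synchronization window at a fixed phase.

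\begin{theorem}[Sharp synchronization window]\label{thm:window}
Fix a phase $\eta$ of order $k$ and consider delays $\tau$ of phase $\eta$. If $k=\infty$, then $W(\tau)$ is empty. If $k<\infty$, choose a sign $\varepsilon=\pm1$ and put
\[
\vartheta_j=\big|\Arg\big(-a_k(\eta)(-\varepsilon\mu_j)^k\big)\big|\in[0,\pi],\qquad j=2,\dots,n.
\]
For every $\delta>0$ there is $\tau_0$ such that the following holds for $\tau\ge\tau_0$.
\begin{itemize}
\item[(I)] If $\vartheta_j\ge\pi/2+\delta$ for some $j$, then $W(\tau)$ contains no coupling of sign $\varepsilon$.
\item[(II)] If $\vartheta_j\le\pi/2-\delta$ for all $j$, then the couplings of sign $\varepsilon$ in $W(\tau)$ are exactly those with $0<|\kappa|<\kappa_c$, where
\begin{equation}\label{eq:kc}
\kappa_c=\big(1+O(\tau^{-1/k})\big)\min_{2\le j\le n}\frac1{|\mu_j|}\Big(\frac{\pi/2-\vartheta_j}{k|a_k(\eta)|\,\tau}\Big)^{1/k}.
\end{equation}
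\end{itemize}
Neither $\tau_0$ nor the constant in the error term depends on the network. For $k=1$ one may take $\delta=0$.
\end{theorem}

If the Laplacian spectrum is real, then the $\vartheta_j$ are all $0$ or all $\pi$. For odd $k$ the window lies on the side $\kappa a_k>0$. For even $k$ it extends to both sides if $a_k<0$ and is empty if $a_k>0$.

Theorem \ref{thm:window} follows from an exact formula, which also decides the borderline case $\vartheta_j=\pi/2$. Let $\eta$ have finite order $k$. For small $r>0$, the set of $\theta\in\mathbb R$ with $\Re\Lambda(re^{i\theta})<0$ is a union of intervals $(\theta_\nu^-(r),\theta_\nu^+(r))$, $\nu\in\mathbb Z$. We number them from left to right and continuously in $r$, so that $\theta^\pm_{\nu+k}=\theta_\nu^\pm+2\pi$. The delay shortens each interval from both ends. Put
\begin{equation}\label{eq:Theta}
\Theta_\nu^\pm(r)=\theta_\nu^\pm(r)\mp\tau\,\big|\Lambda\big(re^{i\theta_\nu^\pm(r)}\big)\big| .
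\end{equation}

\begin{theorem}[Exact stability region]\label{thm:region}
Let $\eta$ have finite order $k$. There are $r_1,\tau_0>0$ such that, for every $\tau\ge\tau_0$ of phase $\eta$,
\[
\Omega_\tau=\bigcup_{\nu=1}^k\big\{re^{i\phi}:\ 0<r\le r_1,\ \ \Theta_\nu^-(r)<\phi<\Theta_\nu^+(r)\big\}.
\]
\end{theorem}

In these two theorems $\tau_0$ depends on the phase. The next result is uniform, also across phases where the order changes. By continuity of the $a_k$, the order is bounded on any compact set of phases of finite order.

\begin{theorem}[Radius of the stability region]\label{thm:size}
Let $E$ be a compact set of phases of order at most $m<\infty$. For a delay $\tau$ of phase $\eta\in E$ put
\[
\bar\sigma(\tau)=\Big(\max_{1\le k\le m}\big(\tau|a_k(\eta)|\big)^{1/k}\Big)^{-1}.
\]
There is $\tau_0$ such that, for all $\tau\ge\tau_0$ with phase in $E$,
\[
\tfrac1{10}\,\bar\sigma(\tau)\le\sup_{\sigma\in\Omega_\tau}|\sigma|\le C_*\,\bar\sigma(\tau).
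\]
Here $C_*$ is an absolute constant. In particular, $\rho_L|\kappa|=O(\tau^{-1/m})$ for these delays, uniformly over all networks and all $\kappa\in W(\tau)$.
\end{theorem}

\begin{proposition}[Possible orders]\label{prop:orders}
\begin{itemize}
\item[(a)] For every $f$ and $H$, at least two phases have order greater than one.
\item[(b)] If $H$ is invertible and diagonalizable over $\mathbb C$, every phase has finite order. Theorem \ref{thm:size} then applies to all long delays.
\item[(c)] Every finite order $k$ occurs, with either sign of $a_k$, for some $f$ and some orthogonal $H$.
\end{itemize}
\end{proposition}

We make no uniform claim near phases of infinite order, and we do not know whether an invertible, non-diagonalizable $H$ can have such a phase.

Finally, we let the phase vary and ask for the strongest coupling that can synchronize. For $x\le1$ define
\begin{equation}\label{eq:b}
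b(x)=\omega\cot\omega,\qquad \omega=\arccos\frac{x+\sqrt{x^2+8}}4 ,
\end{equation}
with $b(1)=1$. This function is continuous and increasing, and $b(0)=\pi/4$.

\begin{theorem}[Upper envelope of the windows]\label{thm:envelope}
Suppose that the Laplacian spectrum is real, with $0<\mu_2\le\dots\le\mu_n$. With the convention $\sup\emptyset=0$, let
\[
S_*=\limsup_{\tau\to\infty}\ \sup_{\kappa\in W(\tau)}\tau\rho_L^2\kappa^2 .
\]
\begin{itemize}
\item[(I)] If $a_1$ does not vanish identically, then $S_*>0$.
\item[(II)] If $a_1$ has finitely many zeros and $a_2$ vanishes at none of them, then
\[
S_*=\max_{\eta:\,a_1(\eta)=0}\frac{c(\eta)}{|a_2(\eta)|},\qquad
c(\eta)=\begin{cases}b(\mu_2/\mu_n)&\text{if }a_2(\eta)<0,\\ 2\pi/(3\sqrt3)&\text{if }a_2(\eta)>0.\end{cases}
\]
\end{itemize}
\end{theorem}

When $H$ is the identity, $a_1(0)=1$, so part (I) applies to every limit cycle satisfying Assumption \ref{ass:f}. For the main example of \cite{MMPY} all constants are explicit.

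\begin{corollary}[Stuart--Landau oscillators]\label{cor:SL}
Let $f(u)=(\alpha+i\beta)u-|u|^2u$ on $\mathbb C\cong\mathbb R^2$, with $\alpha,\beta>0$. Let $H$ be the identity and let the Laplacian spectrum be real. Fix a phase and let $\tau$ be large.
\begin{itemize}
\item[(I)] If $\cos\beta\tau\ne0$, then $W(\tau)=\{\kappa:\kappa\cos\beta\tau>0,\ |\kappa|<\kappa_c\}$, where
\[
\kappa_c=\frac{\pi\,(1+O(\tau^{-1}))}{2\rho_L|\cos\beta\tau|\,\tau}.
\]
\item[(II)] If $\cos\beta\tau=0$, then $W(\tau)=\{\kappa:0<|\kappa|<\kappa_c\}$, where
\[
\kappa_c=\frac{1+O(\tau^{-1/2})}{\rho_L}\sqrt{\frac{\pi\alpha}{2\tau}} .
\]
\end{itemize}
When the phase is free, $S_*=2\alpha\,b(\mu_2/\mu_n)$.
\end{corollary}

\section{Preliminaries: variational equation and scalar reduction}\label{sec:prelim}

\subsection{The variational equation}

The linearization of \eqref{eq:model} along $(s,\dots,s)$ is
\[
\dot\xi(t)=(I\otimes J(t))\xi(t)-\kappa(L\otimes H)\xi(t-\tau).
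\]
A Schur decomposition of $L$ makes this system block triangular. The diagonal blocks are \eqref{eq:mse} with $\sigma=-\kappa\mu_j$. The monodromy operator has a compact power, so its nonzero spectrum consists of eigenvalues of finite multiplicity \cite[Ch.~8]{HL}. These multiplicities add over the diagonal blocks. The block $\mu_1=0$ contributes the multipliers of the isolated oscillator. This proves \eqref{eq:W}. Note that $0\notin\Omega_\tau$.

A number $\lambda$ is a Floquet exponent of \eqref{eq:mse} if and only if there is a solution $e^{\lambda t}y(t)$ with $y\ne0$ of period $T$. Equivalently,
\begin{equation}\label{eq:ev}
(\lambda+\mathcal L)y=zBy
\end{equation}
has a nonzero periodic solution for $z=\sigma e^{-\lambda\tau}$. Exponents are defined modulo $2\pi i/T$.

\subsection{Reduction to a scalar equation}

We regard $\mathcal L$ as an operator in the space $L^2(\mathbb R/T\mathbb Z;\mathbb C^q)$, defined on the functions whose derivative is in that space. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Choose $\gamma>0$ such that the nontrivial multipliers of the isolated oscillator have modulus less than $e^{-\gamma T}$, and let
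\[
\Sigma=\{\lambda:\ \Re\lambda\ge-\gamma,\ |\Im\lambda|\le\pi/T\}.
\]
The resolvent $R(\lambda)=(\lambda+\mathcal L)^{-1}$ exists unless $e^{\lambda T}$ is a multiplier of the isolated oscillator. Zero is an algebraically simple eigenvalue of $\mathcal L$, with spectral projection $\Pi y=\ell(y)\dot s$. Therefore
\begin{equation}\label{eq:res}
R(\lambda)=\frac{\Pi}{\lambda}+Q(\lambda),\qquad \sup_{\lambda\in\Sigma}\|Q(\lambda)\|_2<\infty,
\end{equation}
where $Q$ is holomorphic near $\Sigma$ with Hilbert--Schmidt values. To check the bound for large $\Re\lambda$, use Fourier series. They show that $(\lambda+\partial_t)^{-1}$ has norm at most $1/\Re\lambda$ and bounded Hilbert--Schmidt norm, and a Neumann series transfers the latter bound to $R(\lambda)$. On the remaining compact part of $\Sigma$, use $R(\lambda)=R(\lambda_0)(I+(\lambda_0-\lambda)R(\lambda))$ with a fixed large $\lambda_0$.

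\begin{lemma}\label{lem:Lambda}
There are $r_0,M>0$, independent of $\eta$, with the following property. For $|z|<2r_0$ the series $\Lambda(z)$ converges, $|\Lambda(z)|\le M|z|$, and $\Lambda(z)$ is the only $\lambda\in\Sigma$ for which \eqref{eq:ev} has a nonzero solution.
\end{lemma}

\begin{proof}
Applying $\Pi$ and $I-\Pi$ shows that \eqref{eq:ev} is equivalent to
\[
\lambda\,\ell(y)=z\,\ell(By),\qquad y=\ell(y)\dot s+zQ(\lambda)By .
\]
Take $r_0$ so small that $\|zQ(\lambda)B\|\le1/2$ for $|z|<2r_0$ and $\lambda\in\Sigma$. Then a nonzero solution exists if and only if
\begin{equation}\label{eq:Psi}
\lambda=\Psi(\lambda,z):=z\,\ell\big(B(I-zQ(\lambda)B)^{-1}\dot s\big).
\end{equation}
We have $|\Psi|\le M|z|$ with $M$ independent of $\lambda$ and $\eta$. Decrease $r_0$ so that $2Mr_0<\min(\gamma,\pi/T)$. By Rouch\'e's theorem, \eqref{eq:Psi} has exactly one root in $\Sigma$. It is simple, and hence holomorphic in $z$. The corresponding solution with $\ell(y)=1$ is also holomorphic in $z$. Comparing powers of $z$ in \eqref{eq:ev} gives \eqref{eq:rec}, so the root is $\Lambda(z)$.
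\end{proof}

\begin{lemma}\label{lem:F}
Let $F(z)=ze^{\tau\Lambda(z)}$. If $\sigma\in\Omega_\tau$, then $F(z)\neq\sigma$ for $|z|\le\min(|\sigma|,r_0)$. For $0<|\sigma|\le r_0$ the following are equivalent:
\begin{itemize}
\item[(a)] $\sigma\in\Omega_\tau$;
\item[(b)] $F(z)\ne\sigma$ for $|z|\le|\sigma|$;
\item[(c)] the equation $w=\tau\Lambda(\sigma e^{-w})$ has no root with $\Re w\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $F(z)=\sigma\ne0$ with $|z|\le\min(|\sigma|,r_0)$, and put $\lambda=\Lambda(z)$. Then $z=\sigma e^{-\lambda\tau}$, so $\lambda$ is an exponent, and $|z|\le|\sigma|$ gives $\Re\lambda\ge0$.

Conversely, let $|\sigma|\le r_0$ and let $\lambda\in\Sigma$ be an exponent with $\Re\lambda\ge0$. Then $z=\sigma e^{-\lambda\tau}$ satisfies $|z|\le|\sigma|$. Lemma \ref{lem:Lambda} gives $\lambda=\Lambda(z)$, that is, $F(z)=\sigma$. Statement (c) is the same equation in the variable $w=\lambda\tau$.
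\end{proof}

Thus the critical exponents solve $\lambda=\sum_ka_k\sigma^ke^{-k\lambda\tau}$. This has the form of the characteristic equation of a scalar autonomous equation with delays $\tau,2\tau,3\tau,\dots$.

\subsection{Tools from function theory}

We use three classical facts.

\emph{Schottky's theorem} \cite[Ch.~XII]{Conway}. Let $G$ be holomorphic in a disc and omit the values $0$ and $1$. If $|G|\le a$ at the centre, then $|G|$ is bounded on the concentric disc of half the radius by a constant depending only on $a$.

\emph{Carath\'eodory's inequality.} Let $g(\zeta)=\sum_{l\ge1}g_l\zeta^l$ be holomorphic near $|\zeta|\le r$. If $\Re g\le a$ on $|\zeta|=r$, then $|g_l|r^l\le2a$ for all $l$.

\emph{Regularized determinants} \cite[Ch.~IV]{GK}. The function $\det_2(I-K)$ is holomorphic in the Hilbert--Schmidt operator $K$ and invariant under unitary conjugation. It vanishes exactly when $I-K$ is not invertible. Moreover,
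\begin{gather}
|{\det}_2(I-K)|\le e^{\|K\|_2^2/2},\label{eq:det1}\\
-\log{\det}_2(I-K)=\sum_{j\ge2}\frac{\tr K^j}{j}\qquad\text{if }\|K\|<1,\label{eq:det2}\\
{\det}_2\big((I-K_1)(I-K_2)\big)={\det}_2(I-K_1)\,{\det}_2(I-K_2)\,e^{-\tr K_1K_2}.\label{eq:det3}
\end{gather}

\section{Proof of the main theorems}\label{sec:proofs}

We first confine $\Omega_\tau$ to a small disc and then determine its shape inside that disc.

\subsection{Radius of the stability region: Theorem \ref{thm:size}}

\begin{lemma}\label{lem:schottky}
There is an absolute constant $C_0\ge1$ with the following property. If $\sigma\in\Omega_\tau$ and $r=\min(|\sigma|,r_0)$, then
\[
\tau|a_k(\eta)|\,(r/2)^k\le2\log\big(2C_0|\sigma|/r\big)\qquad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:F}, the function
\[
G(\zeta)=\frac{F(r\zeta)}{\sigma}=\frac r\sigma\,\zeta\,e^{\tau\Lambda(r\zeta)}
\]
omits $0$ and $1$ in $0<|\zeta|<1$. The function $\Re\Lambda(r\zeta)$ has mean zero on the circle $|\zeta|=1/2$, so $|G|\le1/2$ at some point of this circle. Starting there, apply Schottky's theorem to a fixed number of successive discs of radius $1/2$ centred on the circle. This gives $|G|\le C_0$ on the whole circle. Hence $\tau\Re\Lambda(r\zeta)\le\log(2C_0|\sigma|/r)$ for $|\zeta|=1/2$, and Carath\'eodory's inequality finishes the proof.
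\end{proof}

Lemma \ref{lem:schottky} leaves room for stable values of $\sigma$ that are exponentially large in $\tau$. The local function $F$ cannot exclude them, so we use the whole spectrum.

\begin{lemma}\label{lem:trace}
Let $\eta_0$ have finite order $k$. There are a neighbourhood of $\eta_0$ and constants $C,\tau_1$ such that, for all $\tau\ge\tau_1$ with phase in that neighbourhood, every $\sigma\in\Omega_\tau$ satisfies $|\sigma|\le C\tau^{6k-2}$.
\end{lemma}

\begin{proof}
Let $\sigma\in\Omega_\tau$. We may assume $|\sigma|\ge1$ and $\tau\ge1$. The constants below do not depend on $\sigma$, $\tau$ or $\eta$. Put $K(\lambda)=R(\lambda)B$. Conjugating with the operator of multiplication by $e^{2\pi it/T}$ shows that $e^{-\lambda\tau}K(\lambda)$ changes only by a unitary conjugation under $\lambda\mapsto\lambda+2\pi i/T$. Hence the functions
\[
D(\lambda)={\det}_2\big(I-\sigma e^{-\lambda\tau}K(\lambda)\big),\qquad e^{-j\lambda\tau}\tr K(\lambda)^j\quad(j\ge2)
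\]
have period $2\pi i/T$. By \eqref{eq:res}, $\|K(\lambda)\|_2\le C(1+1/|\lambda|)$ on $\Sigma$.

\emph{Step 1: stability bounds the coefficients of $\log D$.} Since $\sigma\in\Omega_\tau$, the function $D$ has no zeros in $\Re\lambda>0$. It tends to $1$ as $\Re\lambda\to\infty$. So it is a zero-free holomorphic function of $u=e^{-\lambda T}$ in the unit disc, and $\log D=\sum_{l\ge1}c_lu^l$ there. On the line $\Re\lambda=1/\tau$, \eqref{eq:det1} gives $\log|D|\le C\tau^2|\sigma|^2$. By Carath\'eodory's inequality,
\begin{equation}\label{eq:cl}
|c_l|\le Ce^{lT/\tau}\tau^2|\sigma|^2 .
\end{equation}

\emph{Step 2: each $c_l$ is a polynomial in $\sigma$.} Using \eqref{eq:det2} for large $\Re\lambda$, we get $c_l=-\sum_{j\ge2}b_{j,l}\sigma^j$, where for any $x>0$
\begin{equation}\label{eq:bjl}
b_{j,l}=\frac{T}{2\pi i}\int_{x-i\pi/T}^{x+i\pi/T}e^{\lambda(lT-j\tau)}\,\frac{\tr K(\lambda)^j}{j}\,d\lambda .
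\end{equation}
Recall that $|\tr K^j|\le\|K\|_2^j$. Letting $x\to\infty$, and then taking $x=1/\tau$, gives
\begin{equation}\label{eq:bbound}
b_{j,l}=0\quad\text{if } lT<j\tau,\qquad |b_{j,l}|\le e^{lT/\tau}(C\tau)^j .
\end{equation}

\emph{Step 3: the leading coefficient.} Write $I-zK=(I-K_1)(I-K_2)$, with $K_1=zQB$ and $K_2=z\lambda^{-1}(I-K_1)^{-1}\Pi B$. The operator $K_2$ has rank at most one and trace $\Psi(\lambda,z)/\lambda$. Also $\tr((I-K_1)K_2)=za_1/\lambda$. So \eqref{eq:det3} gives
\[
{\det}_2(I-zK)={\det}_2(I-zQB)\,\Big(1-\frac{\Psi(\lambda,z)}{\lambda}\Big)e^{za_1/\lambda}.
\]
Near $(0,0)$, the function $\lambda-\Psi(\lambda,z)$ equals $\lambda-\Lambda(z)$ times a nonvanishing holomorphic function. Taking logarithms for small $\lambda\neq0$ and still smaller $z$, we obtain
\[
\sum_{j\ge2}\frac{z^j}{j}\tr K(\lambda)^j=\sum_{j\ge1}\frac{\Lambda(z)^j}{j\lambda^j}-\frac{za_1}{\lambda}+V(\lambda,z),
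\]
with $V$ holomorphic near $(0,0)$. Let $N=3k$, and write $[z^N]$ for the coefficient of $z^N$. It follows that
\[
\operatorname*{Res}_{\lambda=0}\ e^{\lambda t}\,\frac{\tr K(\lambda)^N}{N}=P(t):=\sum_{j=1}^N\frac{t^{j-1}}{j!}\,[z^N]\Lambda(z)^j .
\]
Move the contour in \eqref{eq:bjl} to $\Re\lambda=-\gamma$. The horizontal sides cancel by periodicity, and the only pole crossed is $\lambda=0$. Therefore
\begin{equation}\label{eq:lead}
b_{N,l}=T\,P(t_l)+O(e^{-\gamma t_l}),\qquad t_l=lT-N\tau .
\end{equation}

The polynomial $P$ has degree less than $N$. Its coefficient of $t^2$ is continuous in $\eta$ and equals $a_k(\eta_0)^3/6$ at $\eta_0$. It is thus bounded away from zero near $\eta_0$. For large $\tau$ there are $N$ consecutive integers $l$ with $\tau/2\le t_l<\tau$. By Lagrange interpolation, every coefficient of $P$ has modulus at most $C\tau^{N-1}\max_l|P(t_l)|$, the maximum being taken over these integers. Together with \eqref{eq:lead}, this shows that one of them satisfies $|b_{N,l}|\ge\tau^{1-N}/C$ when $\tau$ is large.

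\emph{Step 4: conclusion.} For this $l$ we have $lT/\tau<N+1$, so $c_l$ has degree $N$ in $\sigma$. Since $N\ge3$, \eqref{eq:cl} and \eqref{eq:bbound} give
\[
\frac{\tau^{1-N}|\sigma|^N}{C}\le|c_l|+\sum_{j=2}^{N-1}|b_{j,l}|\,|\sigma|^j\le C'(\tau|\sigma|)^{N-1}.
\]
Hence $|\sigma|\le CC'\tau^{2N-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $\eta_0\in E$ have order $k$. Suppose that $\tau$ has phase $\eta$ near $\eta_0$, and that $\sigma\in\Omega_\tau$ with $|\sigma|>r_0$. Lemmas \ref{lem:schottky} and \ref{lem:trace} give $\tau|a_k(\eta)|=O(\log\tau)$, which is impossible for large $\tau$. By compactness, $\Omega_\tau\subset\{|\sigma|\le r_0\}$ for all large $\tau$ with phase in $E$. Lemma \ref{lem:schottky} now applies with $r=|\sigma|$, and gives the upper bound with $C_*=4\log(2C_0)$.

The function $\max_{k\le m}|a_k|$ is bounded away from zero on $E$, so $\bar\sigma=O(\tau^{-1/m})$. With \eqref{eq:W}, this proves the last assertion of the theorem.

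For the lower bound, let $\tau$ be large and $|z|\le\bar\sigma/5$. Then
\[
\tau|\Lambda(z)|\le\sum_{k=1}^m5^{-k}+O(\tau\bar\sigma^{m+1})\le\frac13 .
\]
Let $|\sigma|\le\bar\sigma/10$. Every root of $w=\tau\Lambda(\sigma e^{-w})$ with $\Re w\ge-1/2$ satisfies $|w|\le1/3$. By Rouch\'e's theorem on $|w|=1/2$, there is exactly one such root $w(\sigma)$. It is holomorphic in $\sigma$ and $w(0)=0$. It is not constant, because $\Lambda\not\equiv0$. By the minimum principle, $\Re w(\sigma)<0$ at some point of the circle $|\sigma|=\bar\sigma/10$. By Lemma \ref{lem:F} this point belongs to $\Omega_\tau$.
\end{proof}

\subsection{Shape of the stability region: Theorems \ref{thm:region} and \ref{thm:window}}

\begin{proof}[Proof of Theorem \ref{thm:region}]
The function $r^{-k}\Re\Lambda(re^{i\theta})$ is real analytic in $(r,\theta)$ and equals $a_k\cos k\theta$ at $r=0$. So for small $r$ it has $2k$ simple zeros per period. These are the $\theta^\pm_\nu(r)$, and they are analytic in $r$ up to $r=0$. Choose $r_1\le r_0$ such that, for $0<r\le r_1$, the distance between consecutive zeros lies between $0.9\pi/k$ and $1.1\pi/k$, and
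\begin{equation}\label{eq:ratio}
\tfrac34|a_k|r^k\le|\Lambda(re^{i\theta})|\le\tfrac32|a_k|r^k .
\end{equation}
After decreasing $r_1$, the argument of $\Lambda(re^{i\theta})$ increases with $\theta$. Hence $\Lambda=i|\Lambda|$ at $\theta_\nu^-$ and $\Lambda=-i|\Lambda|$ at $\theta_\nu^+$.

By Theorem \ref{thm:size} with $E=\{\eta\}$, we have $\Omega_\tau\subset\{|\sigma|\le r_1\}$ for large $\tau$. Fix $\sigma=re^{i\phi}$ with $0<r\le r_1$, and consider the closed curve
\[
F(re^{i\theta})=r\,e^{\tau\Re\Lambda(re^{i\theta})}\,e^{i\Theta(\theta)},\qquad \Theta(\theta)=\theta+\tau\Im\Lambda(re^{i\theta}).
\]
It has modulus $r$ only at the points $\theta_\nu^\pm$, and $\Theta(\theta_\nu^\pm)=\Theta_\nu^\pm$. If $\phi$ is one of the numbers $\Theta_\nu^\pm$, $\nu\in\mathbb Z$, then the curve passes through $\sigma$, and $\sigma\notin\Omega_\tau$ by Lemma \ref{lem:F}.

Otherwise, the number of solutions of $F(z)=\sigma$ in $|z|\le r$ is the winding number of the curve about $\sigma$. This is the signed number of crossings of the ray $\{x\sigma:x>1\}$. The curve meets the ray exactly when $\theta$ lies in an interval $(\theta_\nu^+,\theta_{\nu+1}^-)$ and $\Theta(\theta)\in\phi+2\pi\mathbb Z$. On such an interval $\Theta$ goes from $\Theta_\nu^+$ to the larger value $\Theta_{\nu+1}^-$. The interval therefore contributes the number of points of $\phi+2\pi\mathbb Z$ between these two values. No contribution is negative, so Lemma \ref{lem:F} gives
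\begin{equation}\label{eq:nyq}
\sigma\in\Omega_\tau\iff\phi\notin\bigcup_{\nu\in\mathbb Z}[\Theta_\nu^+,\Theta_{\nu+1}^-].
\end{equation}

The intervals in \eqref{eq:nyq} contain the intervals $[\theta_\nu^+,\theta_{\nu+1}^-]$. If $\phi$ avoids them, it lies in some $(\theta_\nu^-,\theta_\nu^+)$, and then $\Theta_\nu^-<\phi<\Theta_\nu^+$.

Conversely, suppose that $\Theta_\nu^-<\phi<\Theta_\nu^+$. One of the two shifts $\tau|\Lambda|$ in \eqref{eq:Theta} is then less than $0.55\pi/k$. By \eqref{eq:ratio}, the shifts for all indices are less than $1.1\pi/k$, and
\begin{equation}\label{eq:small}
\tau|a_k|r^k<\pi .
\end{equation}
For $\nu'<\nu$ we have $\theta_\nu^--\theta_{\nu'}^-\ge1.8\pi/k$, so $\Theta^-_{\nu'}<\theta_\nu^-<\phi$. In the same way, $\Theta^+_{\nu'}>\phi$ for $\nu'>\nu$. Thus $\phi$ avoids every interval in \eqref{eq:nyq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
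Let $k=\infty$. By Lemma \ref{lem:Lambda}, $\mathcal L-zB$ is not invertible for small $z$. We have
\[
\mathcal L-zB=(1+\mathcal L)\big(I-R(1)(I+zB)\big).
\]
The regularized determinant of the last factor is entire in $z$ and vanishes for small $z$, so it vanishes identically. Thus $\mathcal L-zB$ has a kernel for every $z\in\mathbb C$. In other words, $\lambda=0$ is an exponent for every $\sigma$, and $\Omega_\tau$ is empty.

Let $k<\infty$, and define $r_\tau$ by $\tau|a_k|r_\tau^k=2\pi$. For large $\tau$ we have $r_\tau<r_1$, and \eqref{eq:small} shows that only $r\le r_\tau$ matters. Put $d_\nu^\pm(r)=\pm(\theta_\nu^\pm(0)-\Theta_\nu^\pm(r))$. By Theorem \ref{thm:region}, $re^{i\phi}\in\Omega_\tau$ if and only if, for some $\nu\in\mathbb Z$,
\begin{equation}\label{eq:d}
d_\nu^-(r)<\phi-\theta_\nu^-(0)\quad\text{and}\quad d_\nu^+(r)<\theta_\nu^+(0)-\phi .
\end{equation}
Each $d=d^\pm_\nu$ has the form $\tau|a_k|r^ku(r)+v(r)$, where $u$ and $v$ are analytic and independent of $\tau$, with $u(0)=1$ and $v(0)=0$. So, on $[0,r_\tau]$,
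\begin{equation}\label{eq:dasym}
d(r)=\tau|a_k|r^k+O(r),\qquad rd'(r)=k\tau|a_k|r^k+O(r).
\end{equation}
For large $\tau$ it follows that $d>-\delta/k$, that $d(r_\tau)>\pi$, and that $d'>0$ wherever $d\ge\delta/k$. Hence, uniformly for $x\in[\delta/k,\pi/k]$, the inequality $d(r)<x$ holds exactly for
\begin{equation}\label{eq:rx}
r<\big(1+O(\tau^{-1/k})\big)\Big(\frac{x}{\tau|a_k|}\Big)^{1/k}.
\end{equation}

Let $\vartheta=|\Arg(-a_ke^{ik\phi})|$. The intervals $(\theta_\nu^-(0),\theta_\nu^+(0))$ form the set where $\vartheta<\pi/2$, and the distance from $\phi$ to the nearest endpoint is $|\pi/2-\vartheta|/k$. If $\vartheta\ge\pi/2+\delta$, then \eqref{eq:d} fails for every $\nu$, and the ray of argument $\phi$ misses $\Omega_\tau$. If $\vartheta\le\pi/2-\delta$, only the interval containing $\phi$ can satisfy \eqref{eq:d}. The ray then meets $\Omega_\tau$ in the initial segment \eqref{eq:rx}, with $x=(\pi/2-\vartheta)/k$. Applying this to $\phi=\arg(-\varepsilon\mu_j)$ and using \eqref{eq:W} proves (I) and (II). No constant depends on $\phi$, and so none depends on the network.

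For $k=1$, \eqref{eq:dasym} gives $d(r)=\tau|a_1|r\,(1+O(\tau^{-1}))$ and $d'>0$ on all of $[0,r_\tau]$. So $d>0$ for $r>0$, and \eqref{eq:rx} holds uniformly for $x\in(0,\pi]$. Also $\vartheta_j\neq\pi/2$, because $\Re\mu_j>0$. The argument therefore works with $\delta=0$.
\end{proof}

\subsection{Upper envelope of the windows: Theorem \ref{thm:envelope}}

Near a phase of order two, the limit problem is
\begin{equation}\label{eq:two}
\Delta(w):=w+p_1e^{-w}+p_2e^{-2w}=0,\qquad p=(p_1,p_2)\in\mathbb R^2 .
\end{equation}
The stability of this equation is known; see \cite{Lev,HM}. We prove the form we need by the crossing method of \cite{CG}. Let
\[
\Gamma(\omega)=\frac{\omega}{\sin\omega}\,(-\cos2\omega,\ \cos\omega),\qquad \mathcal D=\{t\,\Gamma(\omega):0<t<1,\ 0<\omega<2\pi/3\},
\]
with $\Gamma(0)=(-1,1)$. As $\omega$ runs over $[0,2\pi/3]$, the direction of $\Gamma(\omega)$ turns monotonically through the half-plane $p_1+p_2\ge0$. The curve ends at $(c_+,-c_+)$, where $c_+=2\pi/(3\sqrt3)$.

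\begin{lemma}\label{lem:two}
If $p\in\mathcal D$, all roots of \eqref{eq:two} have negative real part. If $p\notin\overline{\mathcal D}$, some root has positive real part.
\end{lemma}

\begin{proof}
If $p_1+p_2<0$, then $\Delta(0)<0$. If $p=t\Gamma(0)$ with $t>1$, then $\Delta(0)=0$ and $\Delta'(0)=1-t<0$. In both cases there is a positive real root.

Now fix $\omega\in(0,2\pi/3]$ and let $p=t\Gamma(\omega)$ with $t>0$. Roots with $\Re w\ge0$ satisfy $|w|\le|p_1|+|p_2|$. Zero is a root only if $\omega=2\pi/3$, and then it is simple for every $t$. If $\omega<2\pi/3$ and $t$ is small, the only root near zero is $-(p_1+p_2)+O(t^2)$, so all roots have negative real part.

Let $i\nu$ be a root with $\nu>0$, and put $c=\cos\nu$. Then
\begin{equation}\label{eq:imag}
c\,(p_1+2p_2c)=p_2,\qquad \nu=(p_1+2p_2c)\sin\nu .
\end{equation}
It follows that $(p_1+2p_2c)(p_1+4p_2c)=(p_1+2p_2c)^2+2p_2^2>0$. Hence $\Im\Delta'(i\nu)=(p_1+4p_2c)\sin\nu>0$. The root is therefore simple, and $dw/dt=i\nu/(t\Delta'(i\nu))$ has positive real part. So every crossing of the imaginary axis goes from left to right.

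It remains to show that the first crossing occurs at $t=1$. The first equation in \eqref{eq:imag} has the solution $c=\cos\omega$ and, if $p_2\ne0$, the solution $c=-1/(2\cos\omega)$. In the first case \eqref{eq:imag} gives $\nu=t\omega$. Since $\nu\ge\omega$, we get $t\ge1$, and $i\omega$ is indeed a root at $t=1$. In the second case $|c|<1$ forces $\omega<\pi/3$, and
\[
p_1+2p_2c=-2t\,\omega\cot\omega\cos\omega\in(-2t,0).
\]
Then $\sin\nu<0$, so $\pi<\nu<2t$ and $t>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envelope}]
Put $\chi_j=\mu_j/\mu_n$. For $p\in\mathbb R^2$ write $p^{(j)}=(\chi_jp_1,\chi_j^2p_2)$, so that $p^{(n)}=p$. Consider delays $\tau_N\to\infty$ with phases $\eta_N$, and real numbers $\sigma_N=-\kappa_N\rho_L=O(\tau_N^{-1/2})$, such that
\begin{equation}\label{eq:conv}
-\tau_Na_1(\eta_N)\sigma_N\to p_1,\qquad -\tau_Na_2(\eta_N)\sigma_N^2\to p_2 .
\end{equation}
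Since $\tau_N\sigma_N^3\to0$, the function $w-\tau_N\Lambda(\chi_j\sigma_Ne^{-w},\eta_N)$ converges, uniformly in $\Re w\ge0$, to the function $\Delta$ with parameter $p^{(j)}$. Lemmas \ref{lem:F} and \ref{lem:two}, with Hurwitz's theorem, give two implications.
\begin{itemize}
\item[(A)] If $p^{(j)}\in\mathcal D$ for all $j\ge2$, then $\kappa_N\in W(\tau_N)$ for large $N$.
\item[(B)] If $\kappa_N\in W(\tau_N)$ for all $N$, then $p^{(j)}\in\overline{\mathcal D}$ for all $j\ge2$.
\end{itemize}

\emph{Construction of stable sequences.} By Proposition \ref{prop:orders}(a), $a_1$ has zeros. Let $\eta$ be a zero that is a limit of phases where $a_1\ne0$. Let $S>0$, $p_1\ne0$ and $p_2=-a_2(\eta)S$. By the intermediate value theorem there are $\eta_N\to\eta$ with $|a_1(\eta_N)|=|p_1|/\sqrt{SNT}$ for large $N$. Take $\tau_N=NT+\eta_N$, with bounded representatives $\eta_N$, and $\sigma_N=\pm\sqrt{S/\tau_N}$. With suitable signs, \eqref{eq:conv} holds. By (A),
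\begin{equation}\label{eq:lower}
p^{(j)}\in\mathcal D\ \text{ for all }j\ge2\quad\Longrightarrow\quad S_*\ge S .
\end{equation}
The points $(\chi_j,0)$ lie in the open set $\mathcal D$. Taking $p_1=1$ and $S$ small proves (I).

\emph{Upper bound in} (II). Let $\kappa_N\in W(\tau_N)$ with $\tau_N\sigma_N^2\to S_*>0$. Theorem \ref{thm:size} applies to all phases with $m=2$. It shows that $S_*<\infty$ and that both sequences in \eqref{eq:conv} are bounded. Pass to a subsequence along which they converge and $\eta_N\to\eta$. Since $\tau_N|\sigma_N|\to\infty$, we have $a_1(\eta)=0$. Also $p_2=-a_2(\eta)S_*$. We must show that $|p_2|\le c(\eta)$.

Suppose that $a_2(\eta)>0$. The second coordinate $\omega\cot\omega$ of $\Gamma$ decreases, so $p_2\ge-c_+$ on $\overline{\mathcal D}$. By (B), $|p_2|\le c_+$.

Suppose that $a_2(\eta)<0$, so that $p_2>0$. Write $p_1=-xp_2$. Solving $x=\cos2\omega/\cos\omega$ gives the angle in \eqref{eq:b}. Therefore, for $p_2>0$,
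\begin{equation}\label{eq:upperD}
p\in\mathcal D\iff x<1\ \text{ and }\ p_2<b(x),
\end{equation}
and $\overline{\mathcal D}$ is described by the non-strict inequalities. Applying (B) to $p^{(2)}$ gives $x\le\chi_2$. Applying it to $p$ gives $p_2\le b(x)\le b(\chi_2)$.

\emph{Lower bound in} (II). Every zero $\eta$ of $a_1$ is isolated, so \eqref{eq:lower} applies to it. If $a_2(\eta)<0$, take $0<x<\chi_2$, $0<p_2<b(x)$ and $p_1=-xp_2$. The point $p^{(j)}$ has ratio $x/\chi_j\in[x,1)$, and its second coordinate is at most $p_2$. By \eqref{eq:upperD} it lies in $\mathcal D$. Now let $x\to\chi_2$ and $p_2\to b(\chi_2)$.

If $a_2(\eta)>0$, consider the first coordinate of $\Gamma$ on $[\pi/2,2\pi/3]$. Its logarithm has second derivative
\[
-\frac1{\omega^2}-\frac4{\cos^22\omega}+\frac1{\sin^2\omega}<0 .
\]
So this coordinate is at least the smaller of its endpoint values $\pi/2$ and $c_+$, which is $c_+$. Hence $\mathcal D$ contains the triangle $0<-p_2<p_1<c_+$. The maps $p\mapsto p^{(j)}$ send this triangle into itself. Now let $p\to(c_+,-c_+)$ within it.
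\end{proof}

\begin{remark}
When $a_2(\eta)<0$, the nearly optimal couplings just constructed have $p_1<0$, that is, $\kappa_Na_1(\eta_N)<0$. At the same delay, all sufficiently small couplings of that sign are unstable, since the root near zero is $w=\tau a_1\sigma+O(\sigma^2)>0$. So $W(\tau_N)$ has a component that is separated from zero. In particular, $\tau_0$ in Theorem \ref{thm:window} cannot in general be chosen independently of the phase.
\end{remark}

\subsection{Possible orders: Proposition \ref{prop:orders}}

\begin{proof}[Proof of Proposition \ref{prop:orders}]
(a) We have $a_1(\eta)=T^{-1}\int_0^TZ(t)^\top H\dot s(t-\eta)\,dt$. Since $\dot s$ has mean zero, so has $a_1$. A continuous function of mean zero on a circle has at least two zeros.

(b) We saw in the proof of Theorem \ref{thm:window} that, at a phase of infinite order, $\mathcal L-zB$ is invertible for no $z\in\mathbb C$. So it is enough to find one $z$ for which it is invertible. Let $e_1,\dots,e_q$ be an eigenbasis of $H$, with eigenvalues $h_j\ne0$. The operator $\partial_t-zB$ multiplies $e^{2\pi ilt/T}e_j$ by a number of modulus $|h_j|\,|z-z_{j,l}|$, where
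\[
z_{j,l}=\frac{2\pi il}{Th_j}\,e^{2\pi il\eta/T},\qquad l\in\mathbb Z .
\]
A disc of radius $\varrho$ about the origin contains $O(\varrho)$ of these points and has area $\pi\varrho^2$. So for every $d>0$ some $z$ is at distance at least $d$ from all of them. For this $z$ we have $\|(\partial_t-zB)^{-1}\|\le C/d$, with $C$ depending only on $H$. If $d>C\sup_t\|J(t)\|$, then $\mathcal L-zB$ is invertible.

(c) On $\mathbb C^k\cong\mathbb R^{2k}$ take
\[
\dot u_1=(1+i)u_1-|u_1|^2u_1,\qquad \dot u_j=(-1+i)u_j\quad(2\le j\le k),
\]
and $H(u_1,\dots,u_k)=(\pm u_k,u_1,\dots,u_{k-1})$. The orbit $(e^{it},0,\dots,0)$ satisfies Assumption \ref{ass:f}. For $\eta=0$, insert into \eqref{eq:ev} the function whose $j$th planar component is $c_j(-\sin t,\cos t)$. This gives $\lambda c_1=\pm zc_k$ and $(\lambda+1)c_j=zc_{j-1}$ for $j\ge2$. By Lemma \ref{lem:Lambda}, $\Lambda(\Lambda+1)^{k-1}=\pm z^k$. So the order is $k$, and $a_k=\pm1$.
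\end{proof}

\section{Example: Stuart--Landau oscillators}\label{sec:SL}

\begin{proof}[Proof of Corollary \ref{cor:SL}]
The periodic orbit is $\sqrt\alpha\,e^{i\beta t}$. As in \cite{MMPY}, we pass to the co-rotating frame. There $J$ becomes $\operatorname{diag}(-2\alpha,0)$, and $B$ acts on constant vectors as the rotation by $-\beta\eta$. So \eqref{eq:ev} has a nonzero constant solution when
\[
(\lambda-z\cos\beta\eta)(\lambda+2\alpha-z\cos\beta\eta)+z^2\sin^2\beta\eta=0 .
\]
By Lemma \ref{lem:Lambda},
\[
\Lambda(z)=z\cos\beta\eta-\alpha+\sqrt{\alpha^2-z^2\sin^2\beta\eta},\qquad a_1=\cos\beta\eta,\qquad a_2=-\frac{\sin^2\beta\eta}{2\alpha}.
\]
The order is one if $\cos\beta\eta\ne0$. Otherwise it is two, $a_2=-1/(2\alpha)$, and $\Lambda$ is even, so the two halves of the window have the same length. Theorems \ref{thm:window} and \ref{thm:envelope} give the result.
\end{proof}

In \cite[Sec.~6.2]{MMPY} the delays with $\cos\beta\tau=0$ are reported to admit no stable synchronization. For long delays, Corollary \ref{cor:SL} shows that this does not hold for any connected undirected network. It does hold for the directed ring of four nodes used in that section, which is a borderline case of Theorem \ref{thm:window}. Indeed, $\Lambda(z)=i\omega$ with $\omega\neq0$ real gives $\Re z^2=\omega^2>0$. So the arcs in Theorem \ref{thm:region} lie in the sectors $\Re z^2>0$, whereas the ring has the eigenvalues $1\pm i$.

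\section{Synchronization window versus network structure}\label{sec:net}

The delay $\tau_0$ in Theorem \ref{thm:window} does not depend on the network. The limits of large delay and large network size can therefore be taken together. Throughout this section the phase is fixed and has finite order $k$.

\emph{Undirected networks.} Let $g_{\max}$ be the largest degree of a connected simple graph. The Rayleigh quotient and Gershgorin's theorem give $g_{\max}\le\rho_L\le2g_{\max}$. A nonempty window thus has length comparable to $\tau^{-1/k}/g_{\max}$.
\begin{itemize}
\item[--] For the Barab\'asi--Albert tree, $g_{\max}/\sqrt n$ converges almost surely to a positive finite limit \cite{Mori}. The length is of order $\tau^{-1/k}n^{-1/2}$.
\item[--] The Erd\H os--R\'enyi graph with edge probability $p_0\ln n/n$, $p_0>1$, is connected with probability tending to one. By the Chernoff bound, $g_{\max}$ is of order $\ln n$ with probability tending to one. The length is of order $\tau^{-1/k}/\ln n$.
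\end{itemize}
The dependence on $n$ is the one derived for equilibria in \cite{MMPY}.

\emph{Directed rings.} Here the spectral radius does not determine the window. The nonzero eigenvalues are $1-e^{\pm2\pi ij/n}$ with $1\le j\le n/2$. They have modulus $2\sin(\pi j/n)$ and arguments $\mp(\pi/2-\pi j/n)$. For $k=1$ the minimum in \eqref{eq:kc} is attained at the eigenvalues of \emph{smallest} modulus, and
\[
\kappa_c=\frac{\pi/n}{\sin(\pi/n)}\cdot\frac{1+O(\tau^{-1})}{2|a_1|\tau}
\]
uniformly in $n$. For $k=2$ and $a_2<0$, the largest angle $\vartheta_j$ is $\pi-2\pi/n$. At long delays with such a phase, the directed triangle has a two-sided window of order $\tau^{-1/2}$, while no coupling makes the synchronous orbit of a directed ring with $n\ge5$ stable.

\begin{thebibliography}{99}

\bibitem{BRW} C. Bick, B. W. Rink and B. A. J. de Wolff, Higher-order phase reduction for delay-coupled oscillators beyond the phase-shift approximation, arXiv:2510.27524.

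\bibitem{Blondel} V. Blondel, \emph{Simultaneous Stabilization of Linear Systems}, Springer, 1994.

\bibitem{Conway} J. B. Conway, \emph{Functions of One Complex Variable I}, 2nd ed., Springer, 1978.

\bibitem{CG} K. L. Cooke and Z. Grossman, Discrete delay, distributed delay and stability switches, \emph{J. Math. Anal. Appl.} \textbf{86} (1982), 592--627.

\bibitem{dW} B. A. J. de Wolff, S. Chakraborty, I. Z. Kiss, C. Bick and B. W. Rink, Higher-order phase reduction captures delay-dependent synchronization phenomena in physical oscillator networks, arXiv:2404.11340.

\bibitem{FYDS} V. Flunkert, S. Yanchuk, T. Dahms and E. Sch\"oll, Synchronizing distant nodes: a universal classification of networks, \emph{Phys. Rev. Lett.} \textbf{105} (2010), 254101.

\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, American Mathematical Society, 1969.

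\bibitem{HL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{HM} Y. Hata and H. Matsunaga, Stability switches in a linear differential equation with two delays, \emph{Opuscula Math.} \textbf{42} (2022), 673--690.

\bibitem{Izh} E. M. Izhikevich, Phase models with explicit time delays, \emph{Phys. Rev. E} \textbf{58} (1998), 905--908.

\bibitem{Lev} I. S. Levitskaya, Stability domain of a linear differential equation with two delays, \emph{Comput. Math. Appl.} \textbf{51} (2006), 153--159.

\bibitem{LWY} M. Lichtner, M. Wolfrum and S. Yanchuk, The spectrum of delay differential equations with large delay, \emph{SIAM J. Math. Anal.} \textbf{43} (2011), 788--802.

\bibitem{MMPY} D. M. N. Maia, E. E. N. Macau, T. Pereira and S. Yanchuk, Synchronization in networks with strongly delayed couplings, arXiv:1711.03422.

\bibitem{Mori} T. F. M\'ori, The maximum degree of the Barab\'asi--Albert random tree, \emph{Combin. Probab. Comput.} \textbf{14} (2005), 339--348.

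\bibitem{Nish} J. Nishiguchi, Stability region and critical delay, arXiv:2109.10426.

\bibitem{OSM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} \textbf{49} (2004), 1520--1533.

\bibitem{SWLY} J. Sieber, M. Wolfrum, M. Lichtner and S. Yanchuk, On the stability of periodic orbits in delay equations with large delay, \emph{Discrete Contin. Dyn. Syst.} \textbf{33} (2013), 3109--3134.

\bibitem{Soriano} M. C. Soriano, J. Garc\'ia-Ojalvo, C. R. Mirasso and I. Fischer, Complex photonics: dynamics and applications of delay-coupled semiconductor lasers, \emph{Rev. Mod. Phys.} \textbf{85} (2013), 421--470.

\bibitem{YG} S. Yanchuk and G. Giacomelli, Spatio-temporal phenomena in complex systems with time delays, \emph{J. Phys. A} \textbf{50} (2017), 103001.

\bibitem{ZH} J. Zhou and T. Hagiwara, 2-regularized Nyquist criterion in linear continuous-time periodic systems and its implementation, \emph{SIAM J. Control Optim.} \textbf{44} (2005), 618--645.

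\end{thebibliography}

\end{document}
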